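# The Price of Recall in Calibration for Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Wu showed that a predictor of $T$ adversarial binary states can achieve $\tilde O(T^{-1/2})$ Calibration Decision Loss (CDL). Thus no payoff-bounded decision maker gains more than this per round by reinterpreting the current prediction in hindsight. We prove that the guarantee cannot be extended to decision makers who also remember the previous prediction. For every fixed $k\ge1$, if they recall the last $k$ predictions, the minimax loss is $\Theta(T^{-2/(k+4)})$, with no logarithmic factors. One round of recall already changes the rate to $T^{-2/5}$.

The lower bound forces the predictor to generate random bits and then to store them in its later predictions. If decision makers also recall the last $k$ states, the same lower bound holds on a sequence of states fixed in advance. A polynomial-time algorithm matches both bounds.

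## 1 Introduction

Someone who reads a rain forecast every morning knows more than today's number. She may treat "50%, down from 100%" differently from "50%, up from 0%". Calibration does not protect her, because it pools all days with the same prediction.

**Example 1.1.** Suppose the following four days repeat.

| Prediction $p_t$ | 1 | 0.5 | 0 | 0.5 |
|---|---|---|---|---|
| State $\theta_t$ | 1 | 1 | 0 | 0 |

The predictions are perfectly calibrated. A decision maker who is paid for matching the state earns $3/4$ per day by trusting them. She earns $1$ per day by also looking at yesterday's prediction.

### 1.1 The Decision Loss with Recall

The Calibration Decision Loss of Hu and Wu (2024) is the largest average gain available in hindsight from replacing each prediction $p_t$ by some $\sigma(p_t)$. The maximum ranges over all maps $\sigma$ and all decision tasks with payoffs in $[0,1]$.

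We let $\sigma$ look back $k$ rounds. The resulting loss is $\mathrm{CDL}_k$ when $\sigma$ also reads the previous $k$ predictions. It is $\mathrm{CDL}_k^+$ when $\sigma$ reads the previous $k$ states as well. Neither version gives the decision maker any information that the predictor lacked.

### 1.2 Online Calibration with Recall

Hu and Wu achieve expected CDL of $O(T^{-1/2}\log T)$ against every adversary, and observe a lower bound of $\Omega(T^{-1/2})$. Their rate does not depend on how many actions the decision maker has. One might hope that bounded recall costs only a constant factor more. We show that every round of recall changes the exponent.

| The decision maker recalls the last $k$ | Oblivious adversary | Adaptive adversary |
|---|---|---|
| states | $\tilde\Theta(T^{-1/2})$ | $\tilde\Theta(T^{-1/2})$ |
| predictions | $\tilde O(T^{-1/3})$ | $\Theta(T^{-2/(k+4)})$ |
| predictions and states | $\Theta(T^{-2/(k+4)})$ | $\Theta(T^{-2/(k+4)})$ |

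Here $k\ge1$ is fixed. Our main results are the two lower bounds (Theorems 4.1 and 4.2), and Theorem 5.1 matches them. The other three entries (Proposition 5.5) show why both hypotheses are needed. The exponent tends to zero only if predictions are recalled, and only if, in addition, the adversary adapts or states are recalled too. We do not determine the exact rate for recall of predictions alone against an oblivious adversary.

### 1.3 Technical Overview

The exponent balances two losses. Blurring predictions at scale $1/m$ costs about $1/m^2$ under the quadratic score. Reporting them at that scale creates $m^k$ possible windows of recent predictions. Sampling noise within these windows is worth $\sqrt{m^k/T}$ in hindsight to a decision maker who is indifferent between two actions. The two losses are equal at $m=T^{1/(k+4)}$.

The difficulty is that a calibrated predictor need not be informative. On most complicated sources it can report a long-run average and create very few windows. We must force it to report $k$ separately varying numbers accurately, without any external context. Our adversary uses four kinds of rounds.

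**Register rounds.** The probability of the state is a function of a recent probability and, at times, a visible bit. The decision maker can apply the same function to the recent *prediction*. The functions contract, so she outperforms the predictor unless the predictor is accurate. This forces the predictor to maintain $k-1$ real numbers, each encoding a long string of bits.

**Pennies rounds.** These supply the bits. The adversary plays matching pennies against the event that the prediction exceeds a threshold. The predictor must make that event nearly a fair coin. When states are recalled, the states supply the bits instead and the adversary can be oblivious.

**Clock rounds.** The probability increases slowly with time. The threat of stopping early forces the predictor to track it. This supplies the $k$-th number.

**Coin rounds.** The probability is a constant. Here the decision maker collects the sampling noise.

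For the upper bound, the predictor refines its buckets only where they are heavily used. It publishes $O(m)$ distinct values and pays $O(1/m^2)$ for rounding, whereas a fixed grid of that size can cost order $1/m$.

### 1.4 Paper Organization

Section 2 gives the model and Section 3 defines the loss. Section 4 proves the lower bounds from one key lemma. Section 5 gives the algorithm.

### 1.5 Related Work

#### 1.5.1 Calibration for decision making

Kleinberg et al. (2023), Roth and Shi (2024), and Hu and Wu (2024) bound the regret of all downstream decision makers at once. Rivkin et al. (2026) treat higher-dimensional states. Okoroafor (2026) extends the Hu–Wu rate to comparators from a finite class $\mathcal H$ of context-dependent hypotheses, with average regret $\tilde O(\sqrt{\log|\mathcal H|/T})$. Our comparators form an infinite class, and the predictor creates their inputs. To our knowledge, the best previous lower bound for $\mathrm{CDL}_k$ was the $\Omega(T^{-1/2})$ inherited from CDL.

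#### 1.5.2 Conditioning on history

Nordhaus (1987) judges forecasts by whether earlier forecasts can improve them. Sandroni, Smorodinsky and Vohra (2003) and Lehrer (2003) give asymptotic guarantees for countable families of history-dependent rules. The closest notion to ours is the *conditional swap regret* of Mohri and Yang (2014), who study a single learner with finitely many actions. Our $\mathrm{CDL}_k$ is its supremum over downstream tasks (Remark 3.2).

#### 1.5.3 Techniques

Collina et al. (2026) prove multicalibration lower bounds by showing that a predictor either departs from the true probabilities or accumulates noise. We follow that outline, but their contexts and groups are unavailable here. Preserving an error by ending with constant states is due to Qiao and Valiant (2021). Pennies rounds quantify the classical obstruction to deterministic calibration (Oakes, 1985). The maps in Section 4.3 adapt the idea of arithmetic coding.

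Our algorithm combines the interval endpoints of Foster (1999), usage-based dyadic splitting as in Huang et al. (2026), and second-order product weights as in Okoroafor (2026). Its analysis refines the bucket-wise attribution argument of Hu and Wu.

## 2 Preliminaries

We write $(x)_+=\max\{x,0\}$ and use $\mathbb I[\cdot]$ for indicators. Sets and strategies are assumed measurable.

### 2.1 Decision Tasks and Scoring Rules

A scoring rule $S:[0,1]\times\{0,1\}\to[0,1]$ is *proper* if $p=q$ maximizes $\mathbb E_{\theta\sim q}S(p,\theta)$ for every $q$. Proper rules are exactly the payoffs of decision makers who best respond to the prediction. Our lower bounds use only the quadratic score $1-(p-\theta)^2$ and the *threshold tasks*
$$S_\mu(p,\theta)=\mu+\mathbb I[p>\mu](\theta-\mu),\qquad \mu\in(0,1).$$
A threshold task offers a safe action paying $\mu$ and a risky action paying $\theta$.

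### 2.2 Online Binary Prediction

In each round $t=1,\dots,T$, the predictor draws $p_t\in[0,1]$ from a distribution determined by the history. The adversary simultaneously chooses $\theta_t\in\{0,1\}$. As in Hu and Wu (2024), an *adaptive* adversary knows the history and the predictor's strategy, but not the current draw. An *oblivious* adversary fixes all states in advance. We set $p_t=\theta_t=0$ for $t\le0$.

## 3 Calibration Decision Loss with Recall

**Definition 3.1.** Suppose that in round $t$ the decision maker has a *view* $V_t$ that includes $p_t$. The *total loss* for these views is
$$\sup_{S,\sigma}\sum_{t=1}^T\big[S(\sigma(V_t),\theta_t)-S(p_t,\theta_t)\big],$$
where $S$ is proper with values in $[0,1]$ and $\sigma$ maps views to $[0,1]$. The total loss divided by $T$ is called

- $\mathrm{CDL}_k$ when $V_t=(p_{t-k},\dots,p_t)$;
- $\mathrm{CDL}^+_k$ when $V_t=(p_{t-k},\dots,p_t;\theta_{t-k},\dots,\theta_{t-1})$.

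Clearly $\mathrm{CDL}=\mathrm{CDL}_0\le \mathrm{CDL}_k\le\mathrm{CDL}_k^+$.

**Remark 3.2.** Conditional swap regret allows each action to be replaced by a function of itself and the previous $k$ actions. Best responses are functions of predictions, so this regret is at most $\mathrm{CDL}_k$ per round. Taking predictions as actions and $S$ as the payoff shows that its supremum over tasks equals $\mathrm{CDL}_k$.

A *bucket* is the set of all rounds with a given view. Define $D_\mu(p,\hat p)=|\hat p-\mu|$ if $\mu$ lies weakly between $p$ and $\hat p$, and $D_\mu(p,\hat p)=0$ otherwise. The next lemma is the V-shaped decomposition of Li et al. (2022), Kleinberg et al. (2023), and Hu and Wu (2024), stated for our buckets. It allows states in $[0,1]$, with scores extended affinely in the state.

**Lemma 3.3.** Suppose bucket $i$ has $n_i$ rounds, prediction $p^{(i)}$, and average state $\hat p^{(i)}$. The total loss is at most $2\sup_{\mu\in[0,1]}\sum_i n_iD_\mu(p^{(i)},\hat p^{(i)})$.

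*Proof.* Fix $S$. By properness, $g(x)=S(x,1)-S(x,0)\in[-1,1]$ is a nondecreasing subgradient of the convex function $x\mapsto\mathbb E_{\theta\sim x}S(x,\theta)$. The best gain per round in a bucket is therefore $\int_p^{\hat p}(g(x)-g(p))\,dx$.

Put $\mu(y)=\sup(\{0\}\cup\{x:g(x)\le y\})$. If $y$ is strictly between $g(p)$ and $g(x)$, then $\mu(y)$ is weakly between $p$ and $x$. By Fubini's theorem, the gain is at most $\int_{-1}^1D_{\mu(y)}(p,\hat p)\,dy$. Now sum over buckets. ∎

## 4 Lower Bounds

**Theorem 4.1.** For every $k\ge1$ there is $c_k>0$ with the following property. For all sufficiently large $T$ and every predictor, some adaptive adversary forces
$$\mathbb E[\mathrm{CDL}_k]\ge c_kT^{-2/(k+4)}.$$

**Theorem 4.2.** For every $k\ge1$ there is $c_k>0$ with the following property. For all sufficiently large $T$ and every predictor, some fixed sequence of states forces
$$\mathbb E[\mathrm{CDL}^+_k]\ge c_kT^{-2/(k+4)}.$$

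Throughout this section, implicit constants depend only on $k$. Fix a predictor and the setting of either theorem. Let $R$ be the supremum of its expected total loss over the allowed adversaries, and put
$$\bar R=R+1,\qquad m=\lceil T^{1/(k+4)}\rceil .$$
Since $T/m^2\to\infty$, it suffices to prove $\bar R=\Omega(T/m^2)$.

We use randomized adversaries, which we call *sources*. Let $\mathcal F_t$ record everything that happens through round $t$, including the source's private draws. A source chooses an $\mathcal F_{t-1}$-measurable probability $q_t$. It then draws $\theta_t\sim q_t$, independently of $p_t$ given $\mathcal F_{t-1}$. In the setting of Theorem 4.2, the source must ignore the predictions. Every source is a mixture of allowed adversaries, so the expected total loss against it is at most $R$.

### 4.1 From Accurate Predictions to Decision Loss

We first record three deviations available to the decision maker.

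**Lemma 4.3.** Fix a source, a set $B$ of views, $\mu\in(0,1)$, an integer $0\le\tau\le T$, and a bounded real function $G$ of the view. Then
$$\mathbb E\sum_{t\le\tau}\mathbb I[V_t\in B,\ p_t>\mu]\,(\mu-q_t)\le R,\tag{1}$$
$$\mathbb E\sum_{t\le T}\mathbb I[V_t\in B,\ p_t\le\mu]\,(q_t-\mu)\le R,\tag{2}$$
$$\mathbb E\sum_{t\le T}\mathbb I[V_t\in B]\,\big((p_t-q_t)^2-(G(V_t)-q_t)^2\big)\le R.\tag{3}$$

*Proof.* In each case the decision maker deviates only on views in $B$. Her gain in round $t$ is affine in $\theta_t$, and $V_t$ is determined by $\mathcal F_{t-1}$ and $p_t$. We may therefore replace $\theta_t$ by $q_t$ in expectation.

For (1), modify the source to output zeros after round $\tau$, and take the safe action in $S_\mu$. The gains after round $\tau$ are nonnegative, and the law of the first $\tau$ rounds is unchanged. For (2), take the risky action. For (3), use the quadratic score and report $G$ clipped to $[0,1]$. Clipping only moves $G$ closer to $q_t$. ∎

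Both of our sources have the following form. The interval $[0,1]$ is partitioned into *bands* $I_a$ indexed by labels, and each round has an $\mathcal F_{t-1}$-measurable label $a_t$.

- One label is the *clock*. Its rounds have $q_t=s_t:=\alpha+\beta t/T$, with $\beta>0$.
- One label is the *coin*. Its rounds have $q_t=\mu_*\in(0,1)$.
- Some other labels are *registers*.

The constants $\alpha,\beta,\mu_*$ depend only on $k$. Round $t$ is *stray* if $p_t\notin I_{a_t}$. It is *clean* if $t>k$ and none of the rounds $t-k,\dots,t-1$ is stray. A *test* is a clean coin round $t$ such that $t-k$ is a clock round.

**Definition 4.4.** Such a source is *hard* if the following hold.

- **(H1)** The expected number of stray rounds is $O(\bar R)$.
- **(H2)** $\mathbb E\sum_{t\text{ register}}(p_t-q_t)^2=O(\bar R)$.
- **(H3)** The expected number of tests is at least $\Omega(T)-O(\bar R)$.
- **(H4)** If $k\ge2$, there are an adapted integer counter $n_t$ with increments in $\{0,1\}$, random vectors $X_n\in\mathbb R^{k-1}$, and $j_0=O(\log m)$ with three properties. For every test $t$, the preceding $k-1$ rounds are register rounds and $(q_{t-k+1},\dots,q_{t-1})=X_{n_{t-1}}$. Distinct tests have distinct values of $n_{t-1}$. For all $t$, all $j\ge j_0$, and all axis-parallel cubes $Q$ of side $3/m$,
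$$\Pr[X_{n_t+j}\in Q\mid\mathcal F_t]=O(m^{1-k}).$$

Condition (H1) implies that the expected number of unclean rounds is also $O(\bar R)$. Our key lemma is the following.

**Lemma 4.5.** If a hard source exists, then $\bar R=\Omega(T/m^2)$.

Its proof uses two helper lemmas. The first says that the predictor must track the clock.

**Lemma 4.6.** For a hard source, $\mathbb E\sum_{t\text{ clock or register}}|p_t-q_t|=O(\sqrt{\bar RT})$.

*Proof.* For register rounds, use (H2) and Cauchy–Schwarz. Stray rounds contribute $O(\bar R)=O(\sqrt{\bar RT})$. It remains to treat the set $\mathcal C$ of clock rounds that are not stray.

Let $B$ be the set of views with $p_t\in I_{\rm clock}$. It contains the view of every round in $\mathcal C$, and every other round with a view in $B$ is stray. Apply (1) with $\tau$ equal to the number of rounds satisfying $s_t\le\mu$. Uniformly in $\mu$,
$$\mathbb E\sum_{t\in\mathcal C}\mathbb I[s_t\le\mu<p_t](\mu-s_t)=O(\bar R).$$
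Integrating over $\mu$ gives $\mathbb E\sum_{\mathcal C}(p_t-s_t)_+^2=O(\bar R)$. Hence $\mathbb E\sum_{\mathcal C}(p_t-s_t)_+=O(\sqrt{\bar RT})$.

Next apply (3) with $G=p_t+\eta$, where $\eta=\sqrt{\bar R/T}$. Each summand with $V_t\in B$ equals $2\eta(q_t-p_t)-\eta^2$. After removing stray rounds, we get $\mathbb E\sum_{\mathcal C}(s_t-p_t)\le O(\sqrt{\bar RT})$. Finally, $|p_t-s_t|=2(p_t-s_t)_++(s_t-p_t)$. ∎

The second helper lemma says that the true probabilities preceding the tests are spread out.

**Lemma 4.7.** For a hard source and an axis-parallel cube $Q\subset\mathbb R^k$ of side $3/m$, let $K_Q$ count the tests $t$ with $(q_{t-k},\dots,q_{t-1})\in Q$. Then $\mathbb EK_Q^2=O(T^2/m^{2k})$.

*Proof.* Put $M=T/m^k=\Theta(m^4)$, and let $\chi_t$ indicate that round $t$ is counted. We claim that for every $u\ge0$,
$$\mathbb E\Big[\sum_{t>u}\chi_t\,\Big|\,\mathcal F_u\Big]=O(M).$$
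Since $q_{t-k}=s_{t-k}$, all counted rounds lie in a fixed interval $\mathcal I$ of $O(T/m)$ rounds. This proves the claim if $k=1$ or $\mathcal I$ is empty.

Otherwise, let $u'=\max\{u,\min\mathcal I-1\}$. The counted rounds after $u$ have distinct counters in $[n_{u'},n_{u'}+|\mathcal I|]$. By (H4), their expected number given $\mathcal F_{u'}$ is at most $j_0+O(|\mathcal I|m^{1-k})=O(M)$. The tower property gives the claim.

Applying the claim twice,
$$\mathbb EK_Q^2=\mathbb E\sum_u\chi_u\Big(1+2\sum_{t>u}\chi_t\Big)=O(M)\,\mathbb EK_Q=O(M^2).\qquad∎$$

*Proof of Lemma 4.5.* Let $\mathcal T$ be the set of coin rounds $t$ with $p_t\in I_{\rm coin}$ and $p_{t-k}\in I_{\rm clock}$. Partition $[0,1]^k$ into $m^k$ cubes $c$ of side $1/m$, and define
$$Z_c=\sum_{t\in\mathcal T}\mathbb I[(p_{t-k},\dots,p_{t-1})\in c]\,(\theta_t-\mu_*).$$

**The decision maker collects the noise.** Consider the task $S_{\mu_*}$. Whenever $p_t\in I_{\rm coin}$ and $p_{t-k}\in I_{\rm clock}$, she finds the cube $c$ containing the previous $k$ predictions. She takes the risky action exactly when $Z_c>0$. This is a function of her view, chosen in hindsight. Every affected round outside $\mathcal T$ is stray, so she gains at least
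$$\sum_c(Z_c)_+-\sum_{t\in\mathcal T}\mathbb I[p_t>\mu_*](\theta_t-\mu_*)-\#\{\text{stray rounds}\}.$$
The middle sum and each $Z_c$ have mean zero. Therefore
$$\sum_c\mathbb E|Z_c|=O(\bar R).\tag{4}$$

**The noise is large.** Suppose $\bar R\le\delta T/m^2$ for a small $\delta>0$. The implicit constants below do not depend on $\delta$.

Call $t\in\mathcal T$ *good* if it is a test and $|p_u-q_u|\le1/m$ for all $u=t-k,\dots,t-1$. Call the other rounds of $\mathcal T$ *bad*. Both properties are determined by $\mathcal F_{t-1}$ and $p_t$.

By Lemma 4.6 and Markov's inequality, the expected number of clock or register rounds with error above $1/m$ is $O(\sqrt\delta\,T)$. Each such round affects at most $k$ tests. Moreover, every clean round of $\mathcal T$ is a test, and every test outside $\mathcal T$ is stray. For small $\delta$, (H1) and (H3) now give
$$\mathbb E\,\#\{\text{bad rounds}\}=O(\sqrt\delta\,T),\qquad \mathbb E\,\#\{\text{good rounds}\}=\Omega(T).$$

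Write $Z_c=Y_c+Y'_c$, where the two terms sum over good and bad rounds respectively. Both are sums of martingale differences. Orthogonality and Cauchy–Schwarz give
$$\sum_c\mathbb EY_c^2=\Omega(T),\qquad\sum_c\mathbb E|Y_c'|=O\big(\delta^{1/4}\sqrt{m^kT}\big).$$

Every round contributing to $Y_c$ is counted by $K_Q$, where $Q$ is $c$ enlarged by $1/m$ on every side. Burkholder's inequality (Burkholder, 1973) states that martingale differences $d_t$ satisfy $\mathbb E(\sum d_t)^4\le C\,\mathbb E(\sum d_t^2)^2$ for an absolute constant $C$. With Lemma 4.7, it gives $\sum_c\mathbb EY_c^4=O(T^2/m^k)$. By Hölder's inequality,
$$\sum_c\mathbb E|Y_c|\ \ge\ \frac{(\sum_c\mathbb EY_c^2)^{3/2}}{(\sum_c\mathbb EY_c^4)^{1/2}}=\Omega\big(\sqrt{m^kT}\big).$$

Since $\sqrt{m^kT}\ge T/m^2$, we obtain $\sum_c\mathbb E|Z_c|=\Omega(T/m^2)$ for small $\delta$. But (4) bounds this sum by $O(\delta T/m^2)$. This is a contradiction once $\delta$ is a sufficiently small constant. ∎

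### 4.2 An Adaptive Source for Recalled Predictions

**Bands and labels.** Let $L=3k+1$. The labels are $0,\dots,L-1$. Set $I_a=(a/L,(a+1)/L]$, with $0$ added to $I_0$. The map
$$\phi_a(x)=\frac{a+(1+x)/3}{L}$$
sends $[0,1]$ onto the middle third of $I_a$.

If $p_{t-1}\in I_a$, the source sets $a_t=a+1 \bmod L$. Thus the label is a function of the view, and labels advance cyclically except after stray rounds.

**Registers.** The source generates bits $b_1,b_2,\dots$ as described below. Let $n_t$ be the number generated through round $t$. Put $x_n=0$ for $n\le0$ and
$$x_n=\frac{x_{n-k+1}+b_n}{2}\qquad(n\ge1).$$
When $k=1$, instead put $x_n=0$ for all $n$.

**Probabilities.** Let $\nu=\phi_0(1/2)$ and $\pi_t=\Pr[p_t>\nu\mid\mathcal F_{t-1}]$. The source can compute $\pi_t$ from the predictor's strategy. Writing $n=n_{t-1}$, it sets $q_t=\phi_{a_t}(x)$ with $x$ given by this table.

| Label $a_t$ | Kind | $x$ |
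|---|---|---|
| $0$ | pennies | $\mathbb I[\pi_t<1/2]$ |
| $1$ | register | $x_n$ |
| $1+i$, $\ k+1+i$, $\ 2k+1+i$, for $1\le i\le k-1$ | register | $x_{n-k+1+i}$ |
| $k+1$ | clock | $t/T$ |
| $2k+1$ | coin | $1/2$ |

**Bits.** After a pennies round, the source takes $\mathbb I[p_t>\nu]$ as its next bit, with one correction. If this indicator took its more likely value, whose conditional probability was $\rho$, the source flips it with probability $1-1/(2\rho)$. The new bit is fair given $\mathcal F_{t-1}$, and a flip has conditional probability $|\pi_t-1/2|$.

After any other round that is stray, the source generates an independent fair bit. No other rounds generate bits. For the analysis, extend the sequence by independent fair bits after round $T$.

Each bit is fair given everything known when the source commits to generating it. Consequently, given $\mathcal F_t$, the bits $b_{n_t+1},b_{n_t+2},\dots$ are independent and fair.

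*Proof of Theorem 4.1.* By Lemma 4.5, it suffices to show that this source is hard.

**(H1).** Let $B_a$ be the set of views with label $a$. Apply (1) to $B_a$ at the upper endpoint of $I_a$, with $\tau=T$. Apply (2) at the lower endpoint. Omit the endpoints $0$ and $1$. Each stray round contributes at least $1/(3L)$ to one of these sums, and no term is negative. The expected number of stray rounds is thus at most $6L^2R$.

**(H2).** If $k=1$, apply (3) to $B_1$ with $G=\phi_1(0)$. Assume now that $k\ge2$.

First add (1) and (2) for $B_0$, with $\mu=\nu$ and $\tau=T$. A pennies round contributes, in conditional expectation,
$$(2\pi_t-1)(\nu-q_t)=\frac{|2\pi_t-1|}{6L}.$$
Hence the expected number of flips is at most $6LR$.

Define the *parent* of a register round $t$ to be $u=t-k+1$ if $a_t=k$, and $u=t-k$ otherwise. If $t$ is clean, the labels of rounds $t-k,\dots,t$ are consecutive modulo $L$. Among rounds $t-k,\dots,t-1$, only a pennies round can then advance the counter. The table therefore shows:

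- If $a_t\ne1$, rounds $t$ and $u$ display the same $x$.
- If $a_t=1$, round $t$ displays $x_n$ and round $u$ displays $x_{n-k+1}$. Unless the bit of round $t-1$ was flipped, $b_n=\mathbb I[p_{t-1}>\nu]$.

Write $a'$ for the label of the parent of a clean round with label $a$. The map $a\mapsto a'$ is a single cycle through all register labels:
$$1\to2k+2\to k+2\to2\to\cdots\to3k\to2k\to k\to1.$$

For a view in $B_a$, let $\hat x$ be $\phi_{a'}^{-1}(p_u)$ clipped to $[0,1]$. Define
$$G=\phi_a(\hat x)\ \text{ if }a\ne1,\qquad G=\phi_1\Big(\frac{\hat x+\mathbb I[p_{t-1}>\nu]}2\Big)\ \text{ if }a=1.$$
Except in unclean rounds and rounds immediately after a flip, $|G-q_t|\le|p_u-q_u|$, with an additional factor $1/2$ when $a=1$. The expected number of exceptions is $O(\bar R)$.

Put $\mathcal E_a=\mathbb E\sum_{t:a_t=a}(p_t-q_t)^2$. Distinct rounds with the same label have distinct parents, so (3) yields
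$$\mathcal E_a\le\mathcal E_{a'}+O(\bar R)\quad(a\ne1),\qquad \mathcal E_1\le\tfrac14\mathcal E_{2k+2}+O(\bar R).$$
Following the cycle gives $\mathcal E_a\le\mathcal E_1+O(\bar R)$ for every register label. The second inequality then gives $\mathcal E_1=O(\bar R)$, proving (H2).

**(H3).** Any $2L$ consecutive rounds without a stray round contain a test. The number of tests is therefore at least $\lfloor T/(2L)\rfloor$ minus the number of stray rounds.

**(H4).** Let $X_n=\big(\phi_{k+1+i}(x_{n-k+1+i})\big)_{i=1}^{k-1}$. The $k-1$ rounds before a test $t$ display $X_{n_{t-1}}$. If $t<t'$ are tests, then rounds $t,\dots,t'-1$ include a stray round or a pennies round. So $n_{t-1}<n_{t'-1}$.

Let $\ell=\lceil\log_2m\rceil$ and $n\ge n_t+(k-1)\ell$. Unroll the recursion $\ell$ times for each of $x_{n-k+2},\dots,x_n$. Each lies within $2^{-\ell}$ of a binary fraction formed from $\ell$ bits generated after round $t$, and different coordinates use disjoint bits. Given $\mathcal F_t$, these fractions are independent and uniform on $\{0,2^{-\ell},\dots,1-2^{-\ell}\}$. Thus $X_n$ falls in a given cube of side $3/m$ with probability $O(m^{1-k})$. ∎

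### 4.3 An Oblivious Source for Recalled Predictions and States

**Bands and labels.** Call round $t$ *marked* if $(\theta_{t-k},\dots,\theta_{t-1})=(0,\dots,0,1)$. Distinct marked rounds are at least $k$ apart. Let $r(x)=3/4+x/8$. There are three labels.

| Round $t$ | Label | Band | $q_t$ |
|---|---|---|---|
| marked, with $t-k$ unmarked | clock | $[0,3/8]$ | $1/8+t/(8T)$ |
| marked, with $t-k$ marked | coin | $(3/8,5/8]$ | $1/2$ |
| the $i$-th unmarked round, counting from round $1$ | register | $(5/8,1]$ | $r(x_i)$ |

**Registers.** If $k=1$, put $x_i=0$ for all $i$. Otherwise put $x_1=\dots=x_{k-1}=0$. Let $\xi_i$ be the state in the $i$-th register round, and set
$$x_{i+k-1}=f_{\xi_i}(x_i),\qquad f_1(x)=\int_0^xr(y)\,dy,\qquad f_0(x)=1-\int_0^x(1-r(y))\,dy.$$
Continue the recursion beyond round $T$ by drawing $\xi_i\sim r(x_i)$. This source never looks at the predictions.

The sequence $(x_i)$ interleaves $k-1$ independent copies of a Markov chain, which moves from $x$ to $f_\xi(x)$ with $\xi\sim r(x)$. Both maps are $7/8$-Lipschitz.

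**Lemma 4.8.** From any starting point, the chain lies in a given interval $J$ after $\ell$ steps with probability at most $e^8\big(|J|+2(7/8)^\ell\big)$.

*Proof.* The maps $f_1$ and $f_0$ have images $[0,13/16]$ and $[13/16,1]$. Also, $|f_\xi'(x)|$ is the probability of $\xi$ at $x$. A change of variables shows that the uniform distribution is stationary.

Drive two starting points by the same string of bits. After $i$ steps they are within $(7/8)^i$ of each other. Their probabilities for the next bit are at least $1/8$ and differ by at most $(7/8)^i/8$. The likelihood ratio of the whole string is thus at most $\prod_{i\ge0}(1+(7/8)^i)\le e^8$.

If the first trajectory ends in $J$, the second ends within $(7/8)^\ell$ of $J$. Average over a uniform second starting point. ∎

*Proof of Theorem 4.2.* Again we show that the source is hard. The view now reveals whether the current round is marked.

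**(H1).** Call round $t$ *crossing* if it is marked with $p_t>5/8$, or unmarked with $p_t\le5/8$. Apply (1) to marked views and (2) to unmarked views, with $\mu=5/8$ and $\tau=T$. The expected number of crossing rounds is at most $16R$.

Now take $\mu=3/8$. Apply (1) to marked views with $p_{t-k}>5/8$, and (2) to marked views with $p_{t-k}\le5/8$. If $t>k$ and $t-k$ is not crossing, these two sets identify clock rounds and coin rounds respectively. Each nonzero term from such a round is at least $1/8$. The remaining rounds number $O(\bar R)$ in expectation, and each contributes at least $-1$.

Hence the expected number of clock rounds with $p_t>3/8$ and coin rounds with $p_t\le3/8$ is $O(\bar R)$. Every other stray round is crossing.

**(H2).** If $k=1$, apply (3) to unmarked views with $G=3/4$. For $k\ge2$, let the parent $u$ of a register round $t>k$ be the $(k-1)$-th most recent register round before $t$. Marks are at least $k$ apart, so $u\ge t-k$. Distinct rounds have distinct parents.

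If $t$ is clean, its view identifies $u$ as the position of the $(k-1)$-th most recent earlier prediction above $5/8$. Define $G$ by locating $u$ in this way and setting $G=r(f_{\theta_u}(\hat x))$, where $\hat x$ is $r^{-1}(p_u)$ clipped to $[0,1]$. If there is no such position, set $G=3/4$.

In clean register rounds, $|G-q_t|\le\frac78|p_u-q_u|$. By (3), the expectation $\mathcal E$ in (H2) satisfies $\mathcal E\le\frac{49}{64}\mathcal E+O(\bar R)$. So $\mathcal E=O(\bar R)$.

**(H3).** Every $q_t$ lies in $[1/8,7/8]$. For each $t>3k$, the preceding $3k$ states therefore spell $0^k\,0^{k-1}1\,0^{k-1}1$ with probability at least $8^{-3k}$. In that event $t-k$ is a clock round and $t$ is a coin round. Subtracting the unclean rounds gives (H3).

**(H4).** Let $n_t$ count the register rounds through $t$, and put $X_n=(r(x_{n-k+2}),\dots,r(x_n))$. Each test $t$ is immediately preceded by $k-1$ register rounds displaying $X_{n_{t-1}}$. In particular, distinct tests have distinct counters.

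Given $\mathcal F_t$, the values $x_{n_t+1},\dots,x_{n_t+k-1}$ are known, and they start $k-1$ independent chains. Choose $\ell=O(\log m)$ with $(7/8)^\ell\le1/m$. For $j\ge(k-1)(\ell+1)$, the coordinates of $X_{n_t+j}$ come from different chains, each after at least $\ell$ steps. Lemma 4.8 gives the bound $O(m^{1-k})$. ∎

## 5 Minimizing Calibration Decision Loss with Recall

**Theorem 5.1.** There is an absolute constant $C$ such that, for all $k,T\ge1$, a polynomial-time predictor guarantees
$$\mathbb E[\mathrm{CDL}_k^+]\le C\,T^{-2/(k+4)}$$
against every adaptive adversary.

We work with general views $(z_t,p_t)$, where the *context* $z_t$ is determined by the history. States may lie in $[0,1]$. Until Proposition 5.5, implicit constants are absolute.

### 5.1 Attributing the Loss to Adaptive Buckets

Fix $m=2^H$ with $2\le m\le\sqrt T$. A *cell of height* $h\in\{0,\dots,H\}$ is a closed dyadic subinterval of $[0,1]$ of length $w_h=2^h/m^2$. Initially the $m$ cells of height $H$ are active. In each round the predictor selects an active cell and predicts its midpoint. Distinct cells have distinct midpoints.

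Put $\gamma_h=2^{-\min\{h,H-h\}/2}$, so that $\sum_h\gamma_h<7$. Once a cell of height $h\ge1$ has been selected $\lceil2^{-h}\gamma_hT\rceil$ times, it is replaced by its two halves.

**Lemma 5.2.** A cell of height $h$ is selected at most $2^{1-h}\gamma_hT$ times. The number $M_h$ of cells of height $h$ that are ever active satisfies $M_h\le6\cdot4^h$ and $\sum_hM_h\le8m$.

*Proof.* The first claim is trivial for $h=0$. For $h\ge1$ it follows from $2^{-h}\gamma_hT\ge T/m^2\ge1$.

We have $M_H=m$. For $h<H$, at most $2^{h+1}/\gamma_{h+1}$ cells of height $h+1$ can split. Hence
$$M_h\le 2^{h+2}/\gamma_{h+1}\le\min\{6\cdot4^h,\ 2^{(H+h+3)/2}\}.$$
The second bound sums to less than $7m$ over $h<H$. ∎

For the bucket with context $z$ and cell $v$, let $n_{z,v}$ be its size. Let $e_{z,v}$ be $n_{z,v}$ times the distance from its average state to the interval $v$, with $e_{z,v}=0$ for an empty bucket. Call the numbers $2^{-1},2^{-2},\dots,2^{-2H}$ *rates*.

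**Lemma 5.3.** Suppose that for every cell $v$ and every rate $\eta$,
$$\sum_z(e_{z,v}-\eta n_{z,v})_+\le\Lambda/\eta.\tag{5}$$
Then the total loss is $O(T/m^2+\Lambda m^2)$.

*Proof.* Fix $\mu$ in Lemma 3.3. We bound the contribution of each height $h$.

At most three cells of height $h$ are at distance less than $w_h$ from $\mu$. A bucket of such a cell contributes at most $e_{z,v}+w_hn_{z,v}$. Apply (5) with $\eta=2^{\lfloor h/2\rfloor}/m^2$, and then Lemma 5.2. The cell contributes at most
$$(w_h+\eta)\sum_zn_{z,v}+\frac\Lambda\eta=O\Big((\gamma_h+2^{-h/2})\frac T{m^2}+2^{-h/2}\Lambda m^2\Big).$$

If a cell is at distance $d\ge w_h$ from $\mu$, each of its buckets contributes at most $(e_{z,v}-dn_{z,v})_+$. Choose a rate in $[d/2,d]$. By (5), the cell contributes at most $2\Lambda/d$. For each $i\ge1$, at most two cells of height $h$ have $d\in[iw_h,(i+1)w_h)$. These distant cells therefore contribute at most
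$$\frac{4\Lambda}{w_h}\sum_{i=1}^{M_h}\frac1i=O\big((h+1)2^{-h}\Lambda m^2\big).$$
Summing both bounds over $h$ proves the lemma. ∎

### 5.2 Efficient Algorithm

For a cell $v=[v^-,v^+]$, a context $z$, and a rate $\eta$, define
$$W^+_{z,v,\eta}=\prod\big(1+\eta(\theta_t-v^+)\big),\qquad W^-_{z,v,\eta}=\prod\big(1+\eta(v^--\theta_t)\big).$$
The products run over the rounds so far with context $z$ and selected cell $v$. The potential is
$$\Phi=\sum_{v,\eta}\ \prod_z\frac{1+W^+_{z,v,\eta}+W^-_{z,v,\eta}}3,$$
where the sum includes inactive cells. Unseen contexts contribute a factor of $1$. There are fewer than $2m^2$ cells, so initially $\Phi\le4Hm^2$.

**Algorithm 1.** In each round $t$:

1. For each active cell $v$, compute the change $\Delta(v,\theta)$ in $\Phi$ that would result from selecting $v$ and observing $\theta$.
2. Find a distribution over active cells with $\mathbb E_v\Delta(v,0)\le0$ and $\mathbb E_v\Delta(v,1)\le0$.
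3. Draw a cell from this distribution and predict its midpoint.
4. Observe $\theta_t$, update the products, and split the cell if it has reached its limit.

**Lemma 5.4.** Algorithm 1 is well defined and runs in polynomial time. If at most $N$ contexts occur in every run, its expected total loss is
$$O\big(T/m^2+m^2(N+\log m)\big).$$

*Proof.* We have $\Delta(v,\theta)=A_v^+(\theta-v^+)+A_v^-(v^--\theta)$ for some $A_v^\pm\ge0$. For every $q\in[0,1]$, an active cell containing $q$ satisfies $\Delta(v,q)\le0$. The minimax theorem therefore supplies the distribution in Step 2. Finding it is a linear program with at most $8m$ variables and rational coefficients of polynomial bit length.

Since $\Delta$ is affine in $\theta$, the potential is a supermartingale. Its final value satisfies $\mathbb E\ln\Phi\le\ln(4Hm^2)$ by Jensen's inequality.

The inequality $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$ gives
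$$1+W^+_{z,v,\eta}+W^-_{z,v,\eta}\ge\exp\big(\eta\,(e_{z,v}-\eta n_{z,v})_+\big).$$
Multiply over the contexts that occurred and take logarithms. This proves (5) with $\Lambda=N\ln3+\ln\Phi$. Lemma 5.3 completes the proof. ∎

*Proof of Theorem 5.1.* If $T^{1/(k+4)}<34$, the trivial bound $\mathrm{CDL}_k^+\le1$ suffices. Otherwise let $m$ be the largest power of two with $17m\le T^{1/(k+4)}$. Take the previous $k$ predictions and states as the context.

By Lemma 5.2, at most $8m$ distinct predictions are made. Including the padding before round $1$, the number of contexts is at most $N=(17m)^k\le T^{k/(k+4)}$. Since $\log m\le N$ and $m>T^{1/(k+4)}/34$, Lemma 5.4 bounds the expected total loss by $O(T^{(k+2)/(k+4)})$. ∎

The same algorithm gives the remaining entries of the table in Section 1.2.

**Proposition 5.5.** Fix $k$.

(a) For views $(\theta_{t-k},\dots,\theta_{t-1},p_t)$, expected average loss $O(T^{-1/2}\log T)$ is achievable against adaptive adversaries.

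(b) Against oblivious adversaries, $\mathbb E[\mathrm{CDL}_k]=O(T^{-1/3}\log T)$ is achievable.

*Proof.* For (a), apply Lemma 5.4 with $N=2^k$ and $m=\Theta(T^{1/4})$.

For (b), form $n=\lfloor T/\ell\rfloor$ blocks of length $\ell=\lceil T^{1/3}\rceil$. Run Algorithm 1 on the block averages, with horizon $n$, one context, and $m=\Theta(n^{1/4})$. Repeat each prediction throughout its block. Lemma 5.4 applies because the block averages are fixed in advance.

Apart from the first $k$ rounds of each block and fewer than $\ell$ leftover rounds, every view has the form $(p,\dots,p)$. Thus every $\sigma$ agrees with the memoryless map $p\mapsto\sigma(p,\dots,p)$ on all but $kn+\ell$ rounds. The expected total loss is $O(kn+\ell+\ell\sqrt n\log n)=O(T^{2/3}\log T)$. ∎

For every $k\ge3$, Theorem 4.1 and Proposition 5.5(b) give a polynomial separation between adaptive and oblivious adversaries.
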